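# The Cost of Reward Averaging in Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protocol of Moallemi and Van Roy, each of $n$ components estimates its policy gradient from one running sum of rewards, which neighbors average in pairs. We study how long this takes at a fixed policy. Assume bounded degrees, random pairings independent of the system, locally centered rewards, and influence and noise that stay bounded as $n$ grows. A central observer then needs order $n$ steps. We give a constant-memory estimator that needs order $nT$ steps, for an explicit spectral quantity $T$. On vertex-transitive networks, $T$ has the order of the time for two random walk paths to intersect, and we prove that no estimator is faster in the worst case when rewards carry Gaussian noise. With such noise, order $n^{3/2}$ steps are necessary on every network, even with state-dependent pairings. On $d$-dimensional tori with random pairings and polynomial precision, $n^{1+2/d}$ steps remain necessary, up to logarithms, for arbitrary learning rules and arbitrary local encodings of rewards into a bounded number of averaged registers.

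## 1 Introduction

Consider $n$ components that jointly control a Markov chain, each observing only its own reward. Moallemi and Van Roy [11] proposed that every component add its rewards to a register, and average that register with a neighbor's whenever the two communicate. They proved that correlating the register with an eligibility trace recovers the policy gradient, in the limit of infinitely many samples and vanishing discounting. They did not determine how many samples are needed, which decides whether the method can be used in a large network.

For random pairings on bounded-degree vertex-transitive networks, and systems satisfying Assumption 2.1, we will show that the best possible worst-case time has order

$$nT,\qquad T=\Big(\sum_{r=2}^n\nu_r^{-2}\Big)^{1/2},$$

where $\nu_2,\ldots,\nu_n$ are the nonzero eigenvalues of the Laplacian (Theorems 4.1 and 5.3). On tori, at a small fixed accuracy, the orders are as follows.

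| Dimension | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Central observer | $n$ | $n$ | $n$ | $n$ | $n$ |
| Best use of the register | $n^3$ | $n^2$ | $n^{5/3}$ | $n^{3/2}\sqrt{\log n}$ | $n^{3/2}$ |
| Estimator of [11], at least | $n^3$ | $n^2\log n$ | $n^2$ | $n^2$ | $n^2$ |

No choice of network or of state-dependent pairings brings this time below order $n^{3/2}$ (Theorem 5.1). These lower bounds use Gaussian reward noise and a fixed policy. Theorem 7.1 removes both restrictions on tori, at polynomial precision, and recovers the exponents in the table up to dimension four. Our upper bounds require pairings independent of the system. Without transitivity, we prove a matching lower bound only for bilinear estimators (Theorem 5.2).

In hypothesis testing [5] and distributed stochastic gradient descent [13], the effect of the network disappears as the number of samples grows. Here it multiplies the sample size at every accuracy, because the signal is carried by fresh random actions and averaging removes its rapid variation. The closest lower bound we know is the nearly linear one of Bagnell and Ng [2] for learning from a global reward. Finite-time analyses of reward averaging, such as [6], give upper bounds in terms of the spectral gap. The methods of [14, 15] assume that influence decays with distance, and exchange data across whole neighborhoods.

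## 2 Markov Decision Processes

We follow the model of [11], with reward noise added. A finite Markov chain has state $w(k)$ and actions $a_1(k),\ldots,a_n(k)$. When $w(k)\in\mathbb W_i$, component $i$ draws a new action from a positive, smoothly parameterized policy $\pi^i_{\theta_i}(\cdot|w(k))$. We hold $\theta$ fixed and take the chain to be ergodic and stationary.

Component $j$ receives the reward $R_j(k)=r_j(w(k),a(k))+\xi_j(k)$. The vectors $\xi(k)$ are i.i.d., have mean zero, and are independent of the chain. Let $\mu=\mathrm E[R(k)]$, so that the average reward is $\lambda(\theta)=\mathbf 1^\top\mu/n$.

Fix a component $i$. We treat one coordinate of $\theta_i$ at a time, so we take $\theta_i$ to be scalar. Define the score and the influence vectors by

$$\nabla_i(k)=\frac{\partial}{\partial\theta_i}\log\pi^i_{\theta_i}(a_i(k)|w(k))\,\mathbf 1_{\{w(k)\in\mathbb W_i\}},\qquad v(t)=\mathrm E[\nabla_i(0)R(t)].$$

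The scores are martingale differences, so $v(t)=0$ for $t<0$. By Theorem 2.1 in the appendix of [11], the derivative of the total reward is

$$g=n\frac{\partial\lambda}{\partial\theta_i}=\sum_{t\ge0}\mathbf 1^\top v(t).$$

The *error* of an estimate $\hat g$ is $(\mathrm E[(\hat g-g)^2])^{1/2}$.

**Assumption 2.1.** *We have $|\nabla_i(k)|\le1$, and there are constants $\tau,\sigma>0$ such that:*

1. *$\sum_{t\ge0}e^{t/\tau}\|v(t)\|_1\le1$.*
2. *For every finitely supported deterministic family $c(k,\ell)\in\mathbb R^n$,*
$$\operatorname{Var}\Big[\sum_{k,\ell}\nabla_i(k)\,c(k,\ell)^\top(R(\ell)-\mu)\Big]\le\sigma^2\sum_{k,\ell}\|c(k,\ell)\|^2.$$

The first condition bounds the total effect of an action, without restricting where in the network it is felt. The second bounds the correlations in the noise. For a finite ergodic chain with bounded or Gaussian reward noise, both hold for some $\tau$ and $\sigma$ after the rewards are rescaled. We are interested in the case where these constants do not grow with $n$.

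A central observer can average $\nabla_i(k)\sum_{t<W}\mathbf 1^\top(R(k+t)-\mu)$ over $K$ steps. The bias is at most $e^{-W/\tau}$ and the variance is at most $\sigma^2nW/K$. Hence, order $n$ steps suffice.

Our lower bounds will use the following *test systems*. Component $i$ chooses $a(k)=\pm1$ with probabilities proportional to $e^{\pm\theta_i}$, at $\theta_i=0$, and

$$R(k)=a(k)v+\xi(k),\qquad\|v\|_1\le1,\tag{2.1}$$

where $\xi(k)$ is standard Gaussian. Here $\nabla_i(k)=a(k)$, $\mu=0$, and $g=\mathbf 1^\top v$. The variables $a(k)\xi_j(\ell)$, together with $a(k)a(\ell)$ for $k<\ell$, are orthonormal. Hence, Assumption 2.1 holds with $\sigma^2=3$ and any $\tau$.

## 3 Communication Protocol

The components form a connected graph with $n\ge2$ and maximum degree $\Delta$. Write $|j|$ for the distance from $i$ to $j$, and $\mathbf e_j$ for the $j$th unit vector. For an edge $e=(j,l)$, let $b_e=\mathbf e_j-\mathbf e_l$.

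At time $k$, the pairs in a matching $M(k)$ average their registers. This applies the orthogonal projection $Q(k)=I-\frac12\sum_{e\in M(k)}b_eb_e^\top$. The registers evolve according to

$$Y(k)=R(k)-\hat\mu+\alpha Q(k)Y(k-1),\qquad Y(0)=0,\tag{3.1}$$

with $\alpha\in[0,1]$. Here $\hat\mu_j$ is component $j$'s estimate of its own mean reward, computed from its rewards before time 1. The rule of [11] has $\hat\mu=0$.

Except in Sections 5.1 and 5.2, we use the following form of randomized gossip [4].

**Assumption 3.1.** *At each time, each edge wakes with probability $1/(2\Delta)$, independently of everything else. The matching $M(k)$ consists of the awake edges that are adjacent to no other awake edge.*

We write $C$ and $c$ for positive constants that depend only on $\Delta$ and may change from line to line. Note that $p_e=\Pr\{e\in M(k)\}\ge c$. Define

$$P=\mathrm E[Q(k)],\qquad L=I-P=\tfrac12\sum_ep_eb_eb_e^\top.$$

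Let $0=\nu_1<\nu_2\le\cdots\le\nu_n\le1$ be the eigenvalues of $L$, let $G$ be its pseudoinverse, and set

$$T=\sqrt n\,\max_j\|G\mathbf e_j\|.\tag{3.2}$$

Since $T^2\ge\operatorname{tr}G^2$, we have $T\ge1/\nu_2$ and $T\ge\sqrt{n-1}$.

On a vertex-transitive network, $T^2=\sum_{r\ge2}\nu_r^{-2}$. In that case, Peres, Sauerwald, Sousi and Stauffer [12] showed that $T$ is within constant factors of the worst-case expected time until the paths of two independent $P$-walks share a vertex. The same spectral sum measures disagreement in second-order consensus [3]. Our proofs use neither fact.

Each indicator $\mathbf 1_{\{e\in M(k)\}}$ is independent of all but $C$ of the others. Also, $L\succeq\frac12p_eb_eb_e^\top$ implies $b_e^\top Gb_e\le2/p_e$. Hence, for fixed vectors $x,y$ and $\zeta=(Q(k)-P)x$,

$$\mathrm E[(y^\top\zeta)^2]\le C\sum_e(b_e^\top x)^2(b_e^\top y)^2,\qquad\mathrm E[\zeta^\top G\zeta]\le C\,x^\top Lx.\tag{3.3}$$

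Since $Q(k)$ is a projection, we also have the standard identity (see [1, 4])

$$\mathrm E\|Q(k)x\|^2=\|x\|^2-x^\top Lx.\tag{3.4}$$

**Lemma 3.1.** *If $x\perp\mathbf 1$, then $\sum_{t\ge0}\mathrm E\|Q(t)\cdots Q(1)x\|^2\le C\,x^\top Gx$.*

*Proof.* On $\mathbf 1^\perp$ we have $PGP\preceq G-I$. By (3.3), for some constant $C_1$,

$$\mathrm E[(Q(1)x)^\top G\,Q(1)x]\le x^\top Gx-\|x\|^2+C_1x^\top Lx.$$

By (3.4), one step therefore lowers the expectation of $x^\top Gx+C_1\|x\|^2$ by at least $\|x\|^2$. Sum over the steps and use $\|x\|^2\le x^\top Gx$. □

Finally, for weights $w_j,w_l>0$, the Cauchy–Schwarz inequality gives

$$(w_j+w_l)\Big(\frac{x_j+x_l}2\Big)^2\le\frac{(w_j+w_l)^2}{4w_jw_l}\,(w_jx_j^2+w_lx_l^2).\tag{3.5}$$

We will use this to control weighted norms, following the method of Davies [8].

## 4 Distributed Gradient Estimation

Set $\alpha=1$ and divide time into blocks $I_m=\{mW+1,\ldots,(m+1)W\}$. Let $S_m$ be the sum of $\nabla_i(k)$ over $I_m$, and let $\bar Y_m$ be the average of $Y_i(k)$ over $I_m$. Define

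$$\hat g=\frac n{BW}\sum_{m=1}^BS_m\,(\bar Y_{m+3}-\bar Y_{m-1}).\tag{4.1}$$

This estimator takes $(B+4)W$ steps, stores a constant number of scalars, and needs no record of the matchings. The delay lets a reward spread through the network before it is read. The block averages suppress noise from nearby components.

Let $h=(\mathbf 1_{I_{m+3}}-\mathbf 1_{I_{m-1}})/W$. From (3.1),

$$\bar Y_{m+3}-\bar Y_{m-1}=\sum_{\ell\ge1}c_m(\ell)^\top(R(\ell)-\hat\mu),$$

where $c_m(\ell)=h(\ell)\mathbf e_i+Q(\ell+1)c_m(\ell+1)$, and $c_m(\ell)=0$ for $\ell>(m+4)W$.

**Lemma 4.1.** *If $W\ge T$, then*

$$\sum_\ell\mathrm E\|c_m(\ell)\|^2\le\frac{CW}n,\qquad\mathrm E\Big\|\sum_\ell c_m(\ell)\Big\|^2\le\frac{CW^2}n.$$

*Proof.* The mean of $c_m(\ell)$ is $\bar c(\ell)=\sum_{t\ge0}h(\ell+t)P^t\mathbf e_i$. The sum of its entries lies in $[0,1]$ and is nonzero for at most $5W$ values of $\ell$. Along any other eigenvector of $L$, it is a convolution of $h$ with a multiple of $(1-\nu_r)^t$. Since $\sum_\ell h(\ell)^2=2/W$, Young's inequality gives

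$$\sum_\ell\|\bar c(\ell)\|^2\le\frac{5W}n+\frac{2(G^2)_{ii}}W,\qquad\sum_\ell\bar c(\ell)^\top L\bar c(\ell)\le\frac{2G_{ii}}W.$$

Both are at most $CW/n$, because $G_{ii}\le(G^2)_{ii}\le T^2/n$. Next,

$$c_m(\ell)-\bar c(\ell)=\sum_{s\ge\ell}Q(\ell+1)\cdots Q(s)\,(Q(s+1)-P)\,\bar c(s+1).$$

The term with index $s$ averages to zero over $Q(s+1)$, which does not appear in earlier terms. Hence, the terms are orthogonal. By Lemma 3.1 and (3.3),

$$\sum_\ell\mathrm E\|c_m(\ell)-\bar c(\ell)\|^2\le C\sum_s\bar c(s)^\top L\bar c(s).$$

This proves the first bound.

For $\ell\le(m-1)W$, we have $h(\ell)=0$ and $c_m(\ell+1)\perp\mathbf 1$. By (3.4), $\mathrm E\|c_m(\ell)\|^2\le(1-1/W)\,\mathrm E\|c_m(\ell+1)\|^2$. Thus the contributions of the blocks preceding $I_{m-1}$ decay geometrically. The second bound follows from the first, by Cauchy–Schwarz within each block and the triangle inequality across blocks. □

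**Theorem 4.1.** *Under Assumptions 2.1 and 3.1, if $W\ge2T$ and $\varepsilon^2=\mathrm E\|\hat\mu-\mu\|^2$, the error of (4.1) is at most*

$$e^{-W/T}+ne^{-W/\tau}+C\big(1+\sigma+\varepsilon\sqrt W\big)\sqrt{n/B}.$$

*In particular, let $\delta\le1/2$ and $W=\lceil T\log(8/\delta)+\tau\log(8n/\delta)\rceil$. If $\varepsilon^2\le1/W$, error $\delta$ is attained within $C(1+\sigma)^2\,nW/\delta^2$ steps.*

*Proof.* Let $\hat g_0$ be the estimate obtained when $\hat\mu=\mu$, and let $\hat g_1$ be its conditional mean given the matchings. Write

$$\begin{aligned}\hat g-g&=(\hat g-\hat g_0)+(\hat g_0-\hat g_1)+(\hat g_1-\mathrm E\hat g_1)+(\mathrm E\hat g_1-g)\\&=\textbf{(A)}+\textbf{(B)}+\textbf{(C)}+\textbf{(D)}.\end{aligned}$$

For term **(A)**, condition on the matchings and on $\hat\mu$. The $S_m$ are then orthogonal, with second moments at most $W$. By Lemma 4.1, the mean square of **(A)** is at most $CnW\varepsilon^2/B$.

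For term **(B)**, apply Assumption 2.1(2) conditionally on the matchings. The mean square is at most

$$\sigma^2\Big(\frac n{BW}\Big)^2BW\cdot\frac{CW}n=\frac{C\sigma^2n}B.$$

For term **(C)**, note that $\hat g_1$ is the average over $m$ of

$$U_m=\frac nW\sum_{t\ge0}\sum_{k\in I_m}c_m(k+t)^\top v(t).$$

By Cauchy–Schwarz and Assumption 2.1(1), $U_m^2\le(n^2/W)\sum_\ell\|c_m(\ell)\|^2$, so $\mathrm E[U_m^2]\le Cn$. Further, $U_m$ depends only on the matchings in blocks $m,\ldots,m+3$. Hence, the variance of $\hat g_1$ is at most $Cn/B$.

It remains to bound term **(D)**. For $s\ge2T$,

$$|nP^s_{ij}-1|=n\,|(G\mathbf e_i)^\top L^2P^s(G\mathbf e_j)|\le T^2\max_{\nu\ge1/T}\nu^2e^{-\nu s}=e^{-s/T}.$$

If $k\in I_m$ and $t\le W$, then $\mathrm E[c_m(k+t)]$ is an average of vectors $P^s\mathbf e_i$ with $s\ge W$. If $t>W$, its entries lie in $[0,1]$. By Assumption 2.1(1), $|\textbf{(D)}|\le e^{-W/T}+ne^{-W/\tau}$. □

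The condition on $\varepsilon$ requires no communication. If each component's sample mean over $K$ steps has variance $O(1/K)$, a preliminary run of $O(nW)$ steps meets it.

## 5 Lower Bounds

In this section we consider the test systems (2.1), with $\hat\mu=0$, any $\alpha\in[0,1]$, and $0<\delta\le1/2$.

Let $O(k)$ consist of $i$ and its partner in $M(k+1)$, if it has one. An *estimator* is any function of the scores, of all matchings in the entire network, and of the values $Y_j(k)$ with $j\in O(k)$ and $k\le K$. These data determine the rewards of component $i$ and every message it receives. The matchings may depend on a state that is driven by the actions, as in [11].

**Assumption 5.1.** *Each $M(k)$ is a function of $a(1),\ldots,a(k-1)$ and of auxiliary randomness independent of the actions and the noise. The function does not depend on $v$.*

### 5.1 Masking

We will look for a small change in the noise that component $i$ cannot distinguish from the effect of its own actions. Absorbing a shift gradually into Gaussian noise is the idea behind privacy amplification by iteration [9]; see [7] for privacy bounds under gossip.

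Let $v$ be a probability vector. A *mask* for $v$ is a sequence $u(k)\in\mathbb R^n$, determined by the actions and matchings, such that the solution of

$$Z(k)=\alpha Q(k)Z(k-1)+a(k)v-u(k),\qquad Z(0)=0,\tag{5.1}$$

vanishes on $O(k)$ for every $k\le K$.

**Lemma 5.1.** *If some estimator has error at most $\delta$ on every test system, then every mask satisfies $\sum_{k\le K}\mathrm E\|u(k)\|^2\ge1/(16\delta^2)$.*

*Proof.* Consider the test systems with vectors $\pm2\delta v$. By Chebyshev's inequality, the sign of the estimate identifies each with probability at least $3/4$. By Pinsker's inequality, the relative entropy between the two laws of the data is at least $1/2$.

Now condition on the actions and matchings, whose law is the same in both systems. By (5.1), the data are unchanged if the rewards $\pm2\delta a(k)v+\xi(k)$ are replaced by $\pm2\delta u(k)+\xi(k)$. The relative entropy between these two Gaussian sequences is $8\delta^2\sum_k\|u(k)\|^2$. The data processing inequality completes the proof. □

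The choice $v=\mathbf 1/n$ and $u(k)=a(k)v$ makes $Z$ vanish everywhere. Hence, even a central observer needs $n/(16\delta^2)$ steps.

For $\rho\in[0,1)$, we will use the process

$$f(k)=\alpha\rho f(k-1)+a(k),\qquad f(0)=0,\tag{5.2}$$

which satisfies $\mathrm E[f(k)^2]\le1/(1-\rho)$.

### 5.2 Arbitrary Matchings

**Theorem 5.1.** *Under Assumption 5.1, on any network, an estimator with error at most $\delta$ on every test system requires*

$$K\ge\frac1{288\,\delta^2}\max\Big\{n^{3/2},\ \sum_j|j|^2\Big\}.$$

*Proof.* For the first bound, take $v=\mathbf 1/n$ and $\rho=1-n^{-1/2}$. Let $F(0)=0$ and

$$F(k)=\alpha Q(k)F(k-1)+y(k),$$

where $y(k)$ is supported on $O(k)$ and is chosen so that $F_j(k)=f(k)/n$ there. Then $Z(k)=f(k)v-F(k)$ vanishes on $O(k)$. It solves (5.1) with

$$u(k)=\alpha(1-\rho)f(k-1)v+y(k).$$

The first term has mean square norm at most $n^{-3/2}$.

For the second term, note that $\|F(k)-y(k)\|\le\|F(k-1)\|$ and $|O(k)|\le2$. Hence,

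$$\begin{aligned}\|y(k)\|^2&\le\|F(k-1)\|^2-\|F(k)\|^2+2y(k)^\top F(k)\\&\le\|F(k-1)\|^2-\|F(k)\|^2+\tfrac12\|y(k)\|^2+4f(k)^2/n^2.\end{aligned}$$

Summing gives $\sum_k\mathrm E\|y(k)\|^2\le8Kn^{-3/2}$. Thus $\sum_k\mathrm E\|u(k)\|^2\le18Kn^{-3/2}$, and Lemma 5.1 applies.

For the second bound, set $D_j=\max\{2,|j|\}$, $w_j=4/D_j^2$, and $\|x\|_w^2=\sum_jw_jx_j^2$. Define

$$X(k)=\alpha Q(k)Z(k-1)+a(k)v,\qquad u_j(k)=w_jX_j(k).$$

Then $Z_j(k)=(1-w_j)X_j(k)$ vanishes for $|j|\le2$, so $u$ is a mask.

On an edge with $D_l=D_j$, the factor in (3.5) equals 1. On an edge with $D_l=D_j+1$, it equals

$$1+\tfrac14\big(D_j^{-1}+D_l^{-1}\big)^2\le1+\min\{w_j,w_l\}.$$

Therefore, for every matching,

$$\|Q(k+1)Z(k)\|_w^2\le\sum_jw_j(1+w_j)(1-w_j)^2X_j(k)^2\le\|X(k)\|_w^2-\|u(k)\|^2.$$

Since $a(k+1)$ is independent of $Q(k+1)Z(k)$,

$$\mathrm E\|X(k+1)\|_w^2\le\mathrm E\|X(k)\|_w^2-\mathrm E\|u(k)\|^2+\|v\|_w^2.$$

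Also, $\mathrm E\|X(K+1)\|_w^2\ge\|v\|_w^2=\|X(1)\|_w^2$. It follows that $\sum_k\mathrm E\|u(k)\|^2\le K\|v\|_w^2$. Take $v_j$ proportional to $|j|^2$, so that $\|v\|_w^2\le4/\sum_j|j|^2$, and apply Lemma 5.1. □

### 5.3 Random Matchings

We return to Assumption 3.1. Let $i$ attain the maximum in (3.2), and define

$$v^\circ=\frac{\mathbf 1}n-\frac{G^2\mathbf e_i}{T^2},\qquad\rho=1-\frac1T.$$

Since $|(G^2)_{ij}|\le T^2/n$, the vector $v^\circ$ is a probability vector with entries at most $2/n$. Further,

$$v^\circ_i=0,\qquad\|v^\circ\|^2\le\frac2n,\qquad\|Lv^\circ\|^2=\frac1{nT^2}.\tag{5.3}$$

Call an estimator *bilinear* if it equals $\sum_{k,k'\le K}h(k,k')\nabla_i(k)Y_i(k')$ for deterministic weights $h$. This class contains (4.1), as well as linear eligibility traces of every shape.

**Theorem 5.2.** *Under Assumption 3.1, on any network, a bilinear estimator at this component with error at most $\delta$ on every test system requires $K\ge nT/(24\delta^2)$.*

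*Proof.* The estimator equals $\sum_{k,\ell}a(k)c(k,\ell)^\top R(\ell)$, where $c(k,\ell)$ depends on the matchings and has mean

$$\bar c(k,\ell)=\sum_{k'\ge\ell}h(k,k')(\alpha P)^{k'-\ell}\mathbf e_i.$$

The test system $v=0$ gives $\sum_{k,\ell}\|\bar c(k,\ell)\|^2\le\delta^2$. The test system $v^\circ$ gives $\sum_k\bar c(k,k)^\top v^\circ\ge1/2$.

Let $y=\alpha(P-\rho I)v^\circ$. By (5.3), $\|y\|^2\le6/(nT^2)$. Since $v_i^\circ=0$, telescoping $(\alpha P)^t-(\alpha\rho)^tI$ yields

$$\bar c(k,k)^\top v^\circ=\sum_{s\ge1}(\alpha\rho)^{s-1}\,\bar c(k,k+s)^\top y.$$

By Cauchy–Schwarz, $1/4\le\delta^2KT\|y\|^2\le6\delta^2K/(nT)$. □

A general estimator can also exploit the fluctuations of the matchings. The next two lemmas will let us mask these as well. For the rest of this section, assume that the network is vertex-transitive, and let $\gamma=G_{ii}\ge1/2$. Note that $\gamma^2\le T^2/n$ and $T\le\operatorname{tr}G=n\gamma$.

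**Lemma 5.2.** *We have $\gamma^3\le CT^2/n$. For every edge $e=(j,l)$,*

$$|b_e^\top v^\circ|\le C\gamma\,(|j|+|l|)/T^2.\tag{5.4}$$

*Proof.* The vector $Gb_e$ has mean zero and is harmonic away from $e$. By the maximum principle, its entries are bounded in absolute value by $b_e^\top Gb_e\le C$. Hence, $G\mathbf e_i$ changes by at most $C$ across any edge. It equals $\gamma$ at $i$ and is nonpositive somewhere, so at least $c\gamma$ of its entries are at least $\gamma/2$. This gives $T^2/n=\|G\mathbf e_i\|^2\ge c\gamma^3$.

By transitivity, $G^2$ has constant diagonal. Therefore,

$$v_j^\circ=\frac{\|G(\mathbf e_j-\mathbf e_i)\|^2}{2T^2},\qquad\gamma=(LG^2)_{jj}=\frac14\sum_{e\ni j}p_e\|Gb_e\|^2.$$

The second identity gives $\|Gb_e\|\le C\sqrt\gamma$, and hence $\|G(\mathbf e_j-\mathbf e_i)\|\le C|j|\sqrt\gamma$. Inequality (5.4) follows by factoring a difference of squares. □

Let $\Pi$ be the projection that sets the coordinates with $|j|\le1$ to zero.

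**Lemma 5.3.** *Let $\psi(0)=\mathbf e_{j_0}$ with $|j_0|\le1$, and let $\psi(t+1)=\Pi Q(t+1)\psi(t)$. Then*

$$\sum_{t\ge0}\rho^{2t}\sum_{e=(j,l)}(|j|+|l|)^2\,\mathrm E[(b_e^\top\psi(t))^2]\le C\gamma.$$

*Proof.* Set $w_j=|j|^2$. On an edge, $(w_j-w_l)^2\le(|j|+|l|)^2\le2(w_j+w_l)$. Write $x_j=\bar x+y$ and $x_l=\bar x-y$. Averaging this pair lowers $\sum_jw_jx_j^2$ by

$$\begin{aligned}(w_j+w_l)y^2+2(w_j-w_l)\bar xy&\ge\tfrac12(w_j+w_l)y^2-4\bar x^2\\&\ge\tfrac1{16}(|j|+|l|)^2(x_j-x_l)^2-2(x_j^2+x_l^2).\end{aligned}$$

Applying $\Pi$ cannot increase the weighted sum. Hence, with $V_t=\mathrm E[\sum_jw_j\psi_j(t)^2]$,

$$\tfrac1{16}\sum_ep_e(|j|+|l|)^2\,\mathrm E[(b_e^\top\psi(t))^2]\le V_t-V_{t+1}+2\,\mathrm E\|\psi(t)\|^2.$$

Multiply by $\rho^{2t}$ and sum. The differences $V_t-V_{t+1}$ contribute at most $V_0\le1$. Since $0\le\psi(t)\le Q(t)\cdots Q(1)\mathbf e_{j_0}$ entrywise, Lemma 3.1 gives

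$$\sum_t\rho^{2t}\,\mathrm E\|\psi(t)\|^2\le T/n+C\gamma\le C\gamma.\qquad\square$$

**Theorem 5.3.** *Suppose the network is vertex-transitive and Assumption 3.1 holds. Fix $\sigma^2\ge3$ and $\tau>0$. Let $K^*(\delta)$ be the least $K$ for which some $\alpha$ and some estimator have error at most $\delta$ on every system satisfying Assumption 2.1, with $\hat\mu=\mu$. Then, for $0<\delta\le1/2$,*

$$c\,\frac{nT}{\delta^2}\le K^*(\delta)\le C'\,\frac{nT}{\delta^2}\log\frac2\delta,$$

*where $c$ depends only on $\Delta$, and $C'$ only on $\Delta$, $\sigma$ and $\tau$.*

*Proof.* The upper bound follows from Theorem 4.1, since $T\ge\sqrt{n-1}$. For the lower bound, we may assume $n\ge4(\Delta+1)$. Otherwise $T\le C$, and Theorem 5.1 suffices.

Let $v$ be $\Pi v^\circ$, normalized to be a probability vector. The normalizing factor is at most 2. By (5.4), each deleted entry is at most $C\gamma/T^2\le C/(\sqrt n\,T)$. Hence, $v$ also satisfies (5.4), and

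$$\|v\|^2\le C/n,\qquad\|Lv\|^2\le C/(nT^2).\tag{5.5}$$

Let $f$ be given by (5.2), and let $\eta(k)=(Q(k)-P)v$. Define $H(0)=0$ and

$$H(k)=\alpha\rho\,Q(k)\Pi H(k-1)+f(k-1)\eta(k).$$

The vector $Z(k)=f(k)v+\alpha\rho\,\Pi H(k)$ vanishes at $i$ and at all its neighbors. Substitution shows that it solves (5.1) with

$$\begin{aligned}u(k)&=\alpha f(k-1)(v/T-Lv)+(\alpha/T)\,\Pi H(k)+\alpha(I-\Pi)H(k)\\&=\textbf{(A)}+\textbf{(B)}+\textbf{(C)}.\end{aligned}$$

By Lemma 5.1, it suffices to show that each term has mean square norm at most $C/(nT)$.

For term **(A)**, this follows from (5.5) and $\mathrm E[f(k-1)^2]\le T$.

For the other two terms, expand

$$H(k)=\sum_{t=0}^{k-1}(\alpha\rho)^tf(k-t-1)\,[Q(k)\Pi]\cdots[Q(k-t+1)\Pi]\,\eta(k-t).$$

The actions are independent of the matchings. The term with index $t$ averages to zero over $Q(k-t)$, which does not appear in terms of smaller index. Hence, the terms are orthogonal in every coordinate.

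For term **(B)**, note that $\mathrm E\|\eta(k)\|^2\le v^\top Lv\le C/(nT)$. Thus $\mathrm E\|H(k)\|^2\le CT/n$, as required.

Term **(C)** has at most $\Delta+1$ nonzero coordinates. For such a coordinate $j_0$, transpose the matrix products. Applied to $\mathbf e_{j_0}$, the $t$th transposed product has the law of $\psi(t)$, and is independent of $\eta(k-t)$. By (3.3), (5.4), and Lemmas 5.2 and 5.3,

$$\begin{aligned}\mathrm E[H_{j_0}(k)^2]&\le CT\sum_{t\ge0}\rho^{2t}\sum_e(b_e^\top v)^2\,\mathrm E[(b_e^\top\psi(t))^2]\\&\le CT\cdot\frac{\gamma^2}{T^4}\cdot\gamma\le\frac C{nT}.\qquad\square\end{aligned}$$

On the $d$-dimensional torus of side $N$, the eigenvalues have order $\|x\|^2/N^2$, for $x\in\mathbb Z^d\cap(-N/2,N/2]^d$. Hence, $T^2$ has order $N^4$ for $d\le3$, order $n\log n$ for $d=4$, and order $n$ for $d\ge5$. This gives the second row of the table.

## 6 Relation to Discounted Gradient Estimation

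The estimator of [11] uses the trace $z(k)=\beta z(k-1)+\nabla_i(k)$. We allow any $\alpha,\beta\in(0,1)$ and any scale factor $\kappa$. With $z$ and $Y$ in steady state, consider

$$\tilde g=\frac\kappa K\sum_{k=1}^Kz(k)Y_i(k).$$

**Theorem 6.1.** *Suppose the network is vertex-transitive, Assumption 3.1 holds, and $\delta$ is below a sufficiently small absolute constant.*

1. *If $\tilde g$ has error at most $\delta$ on every test system, then $K\ge c\,n\operatorname{tr}(G)/\delta^3$.*
2. *If $\delta\le1/(16G_{ii})$, then $K\ge c\,n^2/\delta^3$ is necessary even for test systems with $v$ supported on $i$ and its neighbors.*

*Proof.* Let $\epsilon=1-\alpha\beta$, $\Gamma=(I-\alpha\beta P)^{-1}$, and $y=\kappa\Gamma\mathbf e_i$. On a test system, $\mathrm E[\tilde g]=y^\top v$. Hence, $|y_j-1|\le\delta$ for every admissible $v=\mathbf e_j$.

Now take $v=0$. Given the actions and matchings, the network average of $Y$ is independent of the deviations from that average. Keeping only its contribution,

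$$\delta^2\ge\frac{\kappa^2}{nK^2}\sum_{k,k'\le K}\frac{(\alpha\beta)^{|k-k'|}}{(1-\alpha^2)(1-\beta^2)}\ge c\,n\Big(\frac\kappa{n\epsilon}\Big)^2\min\Big\{1,\frac1{K\epsilon}\Big\}.$$

Here we used $(1-\alpha^2)(1-\beta^2)\le\epsilon^2$, and $c$ is absolute. Thus $K\ge cn/(\epsilon\delta^2)$ whenever $\kappa\ge n\epsilon/2$. It remains to verify this condition and to bound $\epsilon$.

In the first case, $\kappa/\epsilon=\sum_jy_j\ge n(1-\delta)$, and $y_i\le1+\delta$. Hence,

$$\sum_{r\ge2}\frac\epsilon{\epsilon+\nu_r}\le\epsilon\operatorname{tr}\Gamma-1\le3\delta.$$

This forces $\epsilon\le\nu_2$, and then $\epsilon\operatorname{tr}G\le6\delta$.

In the second case, a walk started at a neighbor $j$ needs at least one step to reach $i$. Hence, $y_j\le\alpha\beta y_i$, which gives $\epsilon\le2\delta$. Then $\kappa=\epsilon y_i+(1-\epsilon)(Ly)_i\le4\delta$. Finally,

$$1-\delta\le y_i\le\frac\kappa{n\epsilon}+\kappa G_{ii}\le\frac\kappa{n\epsilon}+\frac14.$$

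Therefore, $\kappa\ge n\epsilon/2$ and $\epsilon\le8\delta/n$. □

On tori of dimension $d\ge3$, $G_{ii}$ is bounded. The discounted estimator therefore needs order $n^2$ steps or more, even when actions affect only neighbors. The estimator (4.1) does benefit from such locality.

**Theorem 6.2.** *On a $d$-dimensional torus, suppose Assumptions 2.1 and 3.1 hold, $\hat\mu=\mu$, and $v_j(t)=0$ whenever $|j|>t+1$. In (4.1), replace the factor $n$ by $\kappa$, where*

$$\frac1\kappa=\frac1{W^2}\sum_{k\in I_0}\sum_{s\in I_3}P_{ii}^{s-k}.$$

*Then error $\delta$ is attained with $W$ and $B$ depending only on $d$, $\sigma$, $\tau$ and $\delta$.*

*Proof.* We follow the proof of Theorem 4.1. Note that $\|c_m(\ell)\|\le2$. At $\ell=(m-1)W+1$, this vector is a difference of two probability vectors supported within distance $5W$ of $i$. Since $b_e^\top Gb_e\le C$, the triangle inequality gives $c_m(\ell)^\top Gc_m(\ell)\le CW^2$. By Lemma 3.1, $\sum_\ell\mathrm E\|c_m(\ell)\|^2\le CW^2$. Hence, terms **(B)** and **(C)** contribute at most $C(1+\sigma)\kappa\sqrt{W/B}$ to the error.

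For term **(D)**, let $q_s=P^s_{ii}$. The matrix $P^s$ is positive semidefinite with constant diagonal, so $q_s$ is its largest entry. Hence, $q_s\ge(2s+1)^{-d}$ and $\kappa\le(8W+1)^d$. Since $q_s$ is log-convex in $s$,

$$q_{s+1}/q_s\ge q_s^{1/s}\ge1-d\log(2s+1)/s.$$

The argument for (5.4), with $P^s$ in place of $G^2$, gives

$$0\le q_s-P^s_{ij}\le C|j|^2(q_s-q_{s+1}).$$

Thus, for large $W$, we have $|P^{s-t}_{ij}/q_s-1|\le CW^{-1/3}\log W$ whenever $2W\le s\le4W$, $t\le W^{1/3}$, and $|j|\le t+1$. Larger lags contribute at most $(\kappa+1)\exp(-W^{1/3}/\tau)$ to the bias. Both bounds vanish as $W\to\infty$, uniformly in $n$. Choose $W$ first and then $B$. □

## 7 General Averaging Protocols

One might hope to do better by encoding the rewards, resetting the registers, or experimenting adaptively. On tori of dimension at most four, at polynomial precision, such changes cannot improve the exponent.

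Consider the $d$-dimensional torus of side $N$, with $N$ divisible by 4, under Assumption 3.1. Let $\mathcal A$ be the set of components whose first coordinate lies in $[0,N/4)$. Let $\mathcal B$ be its translate by $N/2$ in that coordinate. Let $\mathcal A^+$ consist of $\mathcal A$ and its neighbors.

Each $j\in\mathcal A$ chooses $a_j(k)=\pm1$, and its translate receives the reward $s_ja_j(k)$. The unknown signs $s_j$ are independent and uniform. All other rewards are zero, and all other components have a single action. The optimal total reward is $n/4$.

An *averaging protocol* with $J$ registers and precision $\omega\ge1$ has the following form.

1. Each register starts at zero and obeys $Y(k)=X(k)+\alpha(k)Q(k)Y(k-1)$, with its own deterministic sequence $\alpha(k)\in[0,1]$.
2. The input $X_j(k)\in[-n^\omega,n^\omega]$ is any function of $j$, $k$, a shared random seed, and the actions and rewards of component $j$ so far.
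3. Each register is read once per step, with independent Gaussian error of standard deviation $n^{-\omega}$.
4. A component's action is any function of the seed, the matchings, its own history, and earlier readings of its own and its neighbors' registers.

**Lemma 7.1.** *Let $\Phi=Q(t)\cdots Q(1)$, for any matchings.*

1. *The submatrix of $\Phi$ with rows in $\mathcal A^+$ and columns in $\mathcal B$ has norm at most $\exp(-N^2/(32t))$.*
2. *Suppose $t\ge h$ and every edge appears among every $h$ consecutive matchings. Then, for $2\le r\le n$, the $r$th largest singular value of $\Phi$ is at most $\exp(-c\,t\,r^{2/d}/(h^3N^2))$.*

*Proof.* Use the weights $w_j=\exp(2\vartheta\operatorname{dist}(j,\mathcal B))$. The factor in (3.5) is at most $\cosh^2\vartheta\le e^{\vartheta^2}$. Since $\operatorname{dist}(\mathcal A^+,\mathcal B)=N/4$, the squared norm of the submatrix is at most $\exp(t\vartheta^2-\vartheta N/2)$. Taking $\vartheta=N/(4t)$ proves the first claim.

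For the second, let $x(k)=Q(k)\cdots Q(1)x$. Since the $Q(k)$ are projections,

$$D=\|x\|^2-\|x(h)\|^2=\sum_{k\le h}\|x(k)-x(k-1)\|^2.$$

For $k\le h$,

$$\|(I-Q(k))x\|\le\|x(k)-x(k-1)\|+\|x-x(k-1)\|\le\sqrt{hD}.$$

Every edge appears in some matching, so

$$x^\top Lx\le\sum_{k\le h}\|(I-Q(k))x\|^2\le h^2D.$$

Hence, the $r$th singular value of any $h$ consecutive factors is at most $\exp(-\nu_r/(2h^2))$. The product of the $r$ largest singular values is submultiplicative [10, Theorem 3.3.4]. Apply this to $\lfloor t/h\rfloor$ groups of factors, and use $\nu_r\ge c\,r^{2/d}/N^2$ for $r\ge2$. □

**Theorem 7.1.** *Suppose that, on this system, an averaging protocol earns at least half the optimal reward in expectation at time $K+1$. Then, for a constant $c>0$ depending only on $d$ and $\omega$,*

$$K\ge\frac{c\,n^{1+2/d}}{J(\log n)^{2+5d/2}}.$$

*Proof.* In this proof, constants may depend on $\omega$. Since $K\ge1$ is necessary, we may assume that $n$ is large and $JK\le n^3$.

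Condition on the seed and the matchings. Pool all readings in $\mathcal A^+$, subtract the contribution of inputs made outside $\mathcal B$, and multiply by $n^\omega$. The result is a vector $\mathcal O=x+\zeta$ of dimension at most $n^4$, where $\zeta$ is standard Gaussian and $\|x\|\le n^{2\omega+5}$.

By induction on time, the past of $\mathcal O$ determines the actions and the subtracted inputs. At time $K+1$, the actions guess the signs with average error probability at most $1/4$. By Fano's inequality, the conditional mutual information between $s$ and $\mathcal O$ is at least $cn$.

We will now bound this information from above. Set

$$A=2\omega+8,\qquad t_0=\lfloor N^2/(64A\log n)\rfloor,\qquad h=\lceil C\log n\rceil.$$

With probability at least $1-1/n$, every edge appears among every $h$ consecutive matchings up to time $K$. The complementary event contributes at most 1 to the information, so assume it does not occur.

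Divide time into periods of length $t_0$. By Lemma 7.1(1), inputs made in $\mathcal B$ during the current or the previous period reach $\mathcal A^+$ attenuated by a factor $n^{-A}$. Older inputs pass through the whole matrix product of the previous period. By Lemma 7.1(2), that product is within $n^{-A}$ of a matrix of rank $r\le C(\log n)^{5d/2}$.

Consequently, $x$ lies within distance $2n^{2\omega+5-A}\le n^{-2}$ of a subspace $\mathcal V$ that is determined by the matchings and satisfies $\dim\mathcal V\le JrK/t_0$.

Given $s$ and the past of $\mathcal O$, the current entries of $x$ are determined. Hence, the entropy of $\mathcal O$ given $s$ equals that of $\zeta$. A vector in $\mathbb R^q$ with root mean square norm at most $\sqrt q+y$ has entropy at most that of a standard Gaussian plus $q\log(1+y/\sqrt q)$. Apply this to the projections of $\mathcal O$ on $\mathcal V$ and on $\mathcal V^\perp$. The information is at most $C(\dim\mathcal V)\log n+1$. Therefore,

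$$cn\le C\,\frac{JrK}{t_0}\log n+2,$$

which is the stated bound. □

The exponent in Theorem 7.1 is exact. If all components in $\mathcal A$ first play $+1$, those in $\mathcal B$ learn the signs. They can then send the signs one at a time through a single register, which is reset between transmissions. By (3.4), each transmission takes $O(N^2\log n)$ steps.

For $d\ge5$, this scheme takes fewer than $n^{3/2}$ steps on large tori. It does not contradict Theorem 5.1, which concerns the running sum (3.1) and noisy rewards observed under a fixed policy.
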